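# Disagreement Can Lower the Attention Needed for Full Cooperation in Games with Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much attention agents must pay to one another to sustain full cooperation in a public goods game with $m$ contribution levels. We use the opinion dynamics of Park, Bizyaeva, Kawakatsu, Franci, and Leonard, with tanh saturation, an undirected network, and a common attention budget split evenly among neighbors. For $m=2$ the threshold does not depend on the network. For large $m$, cooperation by consensus requires attention about $\frac14 m\log m$, while on some networks $O(\log m)$ suffices, because agents disagree about contributions they rarely make. For every fixed connected network in which agents also observe themselves, the threshold is either $\Theta(\log m)$ or $\Theta(m\log m)$. We give a combinatorial criterion that decides which, and the leading constant in the first case. We also prove a spectral lower bound with optimal constant and show that almost every graph is of the logarithmic type.

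## I. Introduction

People who contribute to a public good usually decide how much to give, and not only whether to give. A model of reciprocity should therefore say what becomes of cooperation when there are many ways to give a little less.

Park et al. [1] model reciprocity by adding game payoffs to the nonlinear opinion dynamics of [2]. They formulate the public goods game with any number $m$ of contribution levels and analyze the case $m=2$. There, mutual cooperation appears at sufficiently high attention as an equilibrium at which the agents agree. We keep the wealth fixed, refine the menu of contributions, and ask how much attention is needed for everyone to contribute everything.

Our first contribution is a classification of networks. Cooperation by consensus costs attention $(\frac14+o(1))m\log m$ on every connected network. If the network has a combinatorial structure that we call a *faction system*, the cost of cooperation falls to $\Theta(\log m)$. When agents also observe their own opinions, we prove the converse: without a faction system the cost is $\Theta(m\log m)$. On such networks no intermediate growth rate occurs.

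Our second contribution is a bound that is uniform over networks. Let $\lambda$ be the positive part of the second eigenvalue of the normalized adjacency matrix, and let $M=\min(m,1/\lambda)$. For $m\ge10$ the threshold is at least $\frac14M\log M$, and the constant is optimal for each of the two terms in the minimum. In particular, the complete graph is asymptotically a worst network for cooperation.

We also show that the random graph $\mathbb G(n,1/2)$ has a faction system with high probability. Under a numerical hypothesis checked by computer in [3], we determine the order of its threshold for all $m$.

Multi-option consensus and dissensus are classified in [4], for equally valuable options and near the bifurcation from the neutral state. The opinion–action models of social dilemmas in [5], [6] have two actions. We know of no earlier result on how a cooperation threshold in these dynamics grows with the number of strategies. For scalar opinions, disagreement is known to be impossible when the gain times $\lambda$ is below one [7], [8]. That kind of argument gives $1/\lambda$ where we obtain $\frac1{4\lambda}\log\frac1\lambda$, and the extra factor comes from using stability. Faction systems are related to cohesive sets [9] and friendly partitions [3], with the difference that each agent's threshold is determined by the sets themselves.

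In §II we define the threshold and faction systems. In §III we state the results, in §IV we compare two six-agent networks, and in §V we discuss what remains open. The proofs are in the Appendix.

## II. Opinion Dynamics in the Public Goods Game

Each of $n\ge2$ agents has wealth $W>0$. Strategy $j\in\{1,\dots,m\}$, with $m\ge2$, contributes $W(m-j)/(m-1)$ to a pool, which is multiplied by $\rho\in(1,n)$ and shared equally. Strategy 1 is full contribution. Whatever the others do, the payoff of strategy $j$ minus the mean payoff over all strategies is
$$b_j=W\Big(1-\frac\rho n\Big)\Big(\frac{j-1}{m-1}-\frac12\Big).$$
Thus $b_1<\dots<b_m$, $\sum_jb_j=0$, and $|b_j|\le W/2$.

Opinions are observed over a connected undirected graph $G$ on $V=\{1,\dots,n\}$, with adjacency matrix $A=(a_{ik})$ and $a_{ik}\in\{0,1\}$. A loop, $a_{ii}=1$, means that agent $i$ counts itself as a neighbor. Put $K_i=\sum_ka_{ik}$ and $P_{ik}=a_{ik}/K_i$.

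In the model of [1] we take saturation $\tanh$, weights $\gamma a_{ik}$, a common resistance $d$, and attention $u_i=u/K_i$. Every agent then has total attention $u>0$, and on a regular graph the parameters are homogeneous. By rescaling time and multiplying opinions, attention, wealth, and noise level by $\gamma$, we may assume $d=\gamma=1$. The relative opinions $z_{ij}$ satisfy $\sum_jz_{ij}=0$ and
$$\dot z_{ij}=-z_{ij}+F_{ij}(z),\qquad F_{ij}(z)=u\sum_kP_{ik}(y_{kj}-\bar y_k)+b_j,\tag{1}$$
where $y_{kj}=\tanh z_{kj}$ and $\bar y_k=\frac1m\sum_ly_{kl}$. With noise level $\eta>0$, agent $i$ contributes everything with the logit probability
$$x_{i1}=\Big(1+\sum_{j\ge2}e^{-(z_{i1}-z_{ij})/\eta}\Big)^{-1}.\tag{2}$$

### A. The Attention Threshold

Fix $q\in(1/2,1)$. An equilibrium of (1) is

- *fully cooperative* if $x_{i1}\ge q$ for every $i$;
- a *consensus* if $z_{ij}$ does not depend on $i$;
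- *stable* if its Jacobian has no eigenvalue with positive real part.

The *threshold* $u_c(G,m)$ is the infimum of the $u$ for which a stable fully cooperative equilibrium exists. Our lower bounds thus apply to all Lyapunov stable equilibria. The equilibria behind our upper bounds are exponentially stable. Throughout, $W,\eta,q$ are fixed and logarithms are natural.

At any equilibrium,
$$z_{i1}-z_{ij}=u\sum_kP_{ik}(y_{k1}-y_{kj})-(b_j-b_1)<2u.\tag{3}$$
Let $g=\eta\log\frac{q(m-1)}{1-q}$. By (2), an equilibrium is fully cooperative if all the gaps $z_{i1}-z_{ij}$, $j\ge2$, are at least $g$. Conversely, full cooperation forces all these gaps to be positive and at least one to reach $g$. Hence it requires
$$u>g/2.\tag{4}$$

**Remark 1.** For $m=2$ the threshold is the same for all connected graphs on $V$. At a fully cooperative equilibrium, $Z=\max_iz_{i1}$ satisfies $g/2\le Z\le u\tanh Z+b_1$. The largest root $Z^*$ of $s=u\tanh s+b_1$ then satisfies $Z^*\ge Z$ and $u\operatorname{sech}^2Z^*\le1$. So the consensus at $Z^*$ is stable and fully cooperative on every graph.

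### B. Why Consensus Is Expensive

The following heuristic explains the results. Suppose everyone favors strategy 1 alone. Since relative opinions sum to zero, the other $m-1$ opinions are only about $-2u/m$. They resist a collective perturbation only if $u\operatorname{sech}^2(2u/m)\lesssim1$, which means $u\gtrsim\frac14m\log m$.

Favoring more strategies would push the rejected ones further from zero. But a selfish strategy that everyone favors earns the same social reward as full contribution and a higher payoff, so it gets played. The way out is for each selfish strategy to be favored by some agents and rejected by others, with every agent seeing some rejection.

### C. Faction Systems

For $T\subseteq V$, let $f_i(T)=\sum_{k\in T}P_{ik}$ be the fraction of the neighbors of $i$ that lie in $T$. For a list $(T_1,\dots,T_r)$ of subsets of $V$, with repetitions allowed, put
$$\tau_i=\frac1r\sum_{l=1}^rf_i(T_l),\qquad \sigma_{ij}=\begin{cases}-1,&i\in T_j,\\+1,&i\notin T_j,\end{cases}\qquad \kappa_{ij}=\sigma_{ij}\big(\tau_i-f_i(T_j)\big).$$
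The *margin* of the list is $\min_{i,j}\kappa_{ij}$ and its *reach* is $\min_{i,j}f_i(T_j)$.

**Definition.** A *faction system* is a list with positive margin and positive reach. If $G$ has one, $\delta(G)$ denotes the largest reach of a faction system.

In words, every agent has a neighbor in every faction, and belongs to exactly those factions in which it has more neighbors than it has on average, with no ties. In particular, every agent lies outside at least one faction. The maximum $\delta(G)$ exists because the reach takes finitely many values.

**Example 1.** Suppose $V$ splits into two parts so that every agent has a strict majority, but not all, of its neighbors in its own part. Then the two parts form a faction system, with $\tau_i=1/2$. This covers the triangular prism and all hypercubes of dimension at least three.

**Example 2.** Suppose some agent $i$ observes only itself and one other agent $k$. Then there is no faction system. Indeed, positive reach forces every faction that omits $i$ to contain $k$, and since such a faction exists, $\tau_i>1/2$. Every faction containing $i$ must then contain $k$ too. So $k$ lies in every faction, which is impossible. This covers all trees with a loop at every vertex.

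## III. Threshold Analysis

The first theorem turns a list of sets into an equilibrium. The set $T_j$ consists of the agents who reject strategy $j$.

**Theorem 1 (Construction).** Let $(T_1,\dots,T_m)$ be a list with $T_1=\emptyset$ and $2uf_i(T_j)\ge g+W+1$ for all $i$ and all $j\ge2$. Suppose there are numbers $L_{ij}>0$ such that, for all $i,j$,
$$2u\kappa_{ij}\ge L_{ij}+W+1,\qquad u\sum_kP_{ik}e^{-2L_{kj}}\le\tfrac1{16}.\tag{5}$$
Then (1) has an exponentially stable, fully cooperative equilibrium. Its region of attraction contains every state with $\sigma_{ij}z_{ij}\ge L_{ij}$ for all $i,j$.

If the list has margin $\kappa$, the choice $L_{ij}=\frac12\log(16u)$ reduces (5) to
$$4u\kappa\ge\log(16u)+2W+2.\tag{6}$$

**Corollary 1.** **i)** There is $C=C(W,\eta,q)$ such that, for every $G$ and $m$,
$$u_c(G,m)\le\tfrac m4(\log m+\log\log m+C).$$
The bound is achieved by a consensus.

**ii)** Suppose $G$ has a faction system of $r$ sets with margin $\kappa$ and reach $\delta$, and let $m\ge2r/\kappa$. Then $u_c(G,m)\le u$ whenever
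$$2u\kappa\ge\log(16u)+2W+2\quad\text{and}\quad2u\delta\ge g+W+1.$$

The main theorem shows that, when agents observe themselves, these two constructions give the only possible growth rates.

**Theorem 2 (Dichotomy).** Fix $G$ and let $m\to\infty$. Implied constants may depend on $G$.

**i)** If $G$ has a faction system, then $u_c(G,m)=\Theta(\log m)$. If in addition every vertex has a loop, then
$$u_c(G,m)=\Big(\frac{\eta}{2\delta(G)}+o(1)\Big)\log m.$$

**ii)** If every vertex has a loop and $G$ has no faction system, then $u_c(G,m)=\Theta(m\log m)$. If in addition $\eta\log\frac q{1-q}>2\max_iK_i$, then
$$u_c(G,m)=\tfrac m4\big(\log m+\log\log m+O(1)\big).$$

By Example 2, among graphs with a loop at every vertex, attaching a single pendant agent raises a threshold of order $\log m$ to one of order $m\log m$.

The next theorem lets the graph vary with $m$ and needs no loops. Let $\lambda=\max(\lambda_2,0)$, where $\lambda_2$ is the second largest eigenvalue of $P$. Put $M=\min(m,1/\lambda)$, with $1/0=\infty$.

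**Theorem 3 (Spectral bound).** Let $m\ge10$.

**i)** Every stable fully cooperative consensus has $u>\frac14m\log m$.

**ii)** On every graph, $u_c(G,m)\ge\frac14M\log M$. Consequently $u_c(G,m)=(\frac14+o(1))m\log m$ as $m\to\infty$, uniformly over graphs with $\lambda\le1/m$.

**iii)** Let $G_K$, $K\ge3$, be the complete bipartite graph with $K-1$ vertices on each side and a loop at every vertex, so that $\lambda=1/K$. If $K\to\infty$, $m/K\to\infty$, and $\log m=K^{o(1)}$, then
$$u_c(G_K,m)=\big(\tfrac14+o(1)\big)K\log K.$$

Complete graphs have $\lambda=0$. By part ii) and Corollary 1, no network needs asymptotically more attention than they do.

The simulations in [1] use Erdős–Rényi graphs. For the last part of our result on these graphs we need the following theorem.

> *Minzer, Sah, and Sawhney* [3, Theorem 1.3]. Under Assumption 1.5 of [3], with probability tending to one, $\mathbb G(n,1/2)$ has a partition into two parts, of sizes differing by at most one, in which every vertex has at least $0.17\sqrt n$ more neighbors in its own part than in the other.

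That assumption concerns the maximum of an explicit function of three variables. It is checked by computer in [3], partly in floating-point arithmetic.

**Theorem 4 (Random graphs).** Let $G$ be $\mathbb G(n,1/2)$, either without loops or with a loop added at every vertex, and put $M_n=\min(m,\sqrt n)$. There are $c,C>0$, depending only on $W,\eta,q$, such that the following hold with probability tending to one as $n\to\infty$.

**i)** $G$ has a faction system.

**ii)** $u_c(G,m)\ge c\,(M_n\log M_n+\log m)$ for all $m\ge2$.

**iii)** Under Assumption 1.5 of [3], also $u_c(G,m)\le C\,(M_n\log M_n+\log m)$ for all $m\ge2$.

## IV. Numerical Example

There are two loopless 3-regular graphs on six vertices: the prism and the complete bipartite graph $K_{3,3}$. By Remark 1 they have the same threshold for $m=2$. Take $W=\eta=1$, $q=0.9$, and $m$ even.

On the prism, let $T_1=\emptyset$ and $T_2=V$, and let the remaining sets alternate between the two triangles. Then $\tau_i=1/2$, the margin is $1/6$, and $f_i(T_j)\ge1/3$ for $j\ge2$. Theorem 1 applies for all $u\ge\max\{15,\frac32(g+2)\}$. The graph $K_{3,3}$ has $\lambda=0$, so Theorem 3 gives $u_c\ge\frac14m\log m$. The table evaluates these two bounds.

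| $m$ | 30 | 100 | 1000 | 10000 |
|---|---|---|---|---|
| Prism: $u_c$ at most | 15 | 15 | 17 | 21 |
| $K_{3,3}$: $u_c$ at least | 25 | 115 | 1726 | 23025 |

At the equilibrium on the prism, the two triangles hold opinions of opposite sign about $m-2$ strategies. Full contribution is the only strategy that both favor.

## V. Final Remarks

With two strategies, nothing is lost by looking for cooperation among consensus states. With many strategies, this restriction can overestimate the required attention by a factor of order $m$. The cause is that agents communicate *relative* opinions, so opinions about rarely played strategies affect the stability of the strategy that is played.

Our results concern the existence of stable cooperation. Theorem 1 gives part of its region of attraction, but we do not show that random initial opinions reach it.

Two further questions remain. Without loops, an agent can stay nearly undecided about a strategy at a stable equilibrium, and we do not know whether a dichotomy holds. We also do not know the computational complexity of deciding whether a graph has a faction system.

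## Appendix

For any list of $m$ sets, with $\bar\sigma_k=\frac1m\sum_l\sigma_{kl}$, the definitions give
$$\sum_kP_{ik}(\sigma_{kj}-\bar\sigma_k)=2\big(\tau_i-f_i(T_j)\big)=2\sigma_{ij}\kappa_{ij}.\tag{7}$$
We also use the fact that deleting $h<m$ sets from the list changes each $\tau_i$ by at most $h/m$, because $0\le f_i\le1$.

*Proof of Theorem 1:* Let $\Omega\subset\mathbb R^{nm}$ be the closed convex set on which $\sigma_{ij}z_{ij}\ge L_{ij}$ for all $i,j$. On $\Omega$ we have $|y_{kj}-\sigma_{kj}|\le2e^{-2L_{kj}}$ and $\operatorname{sech}^2z_{kj}\le4e^{-2L_{kj}}$. By (5) and (7),
$$\big|F_{ij}(z)-2u(\tau_i-f_i(T_j))-b_j\big|\le\tfrac14,\qquad\|DF(z)\|_\infty\le\tfrac12.\tag{8}$$
Hence $\sigma_{ij}F_{ij}(z)>L_{ij}$ on $\Omega$. So $F$ is a contraction of $\Omega$ and has a fixed point $z^*$. Since $\sum_jF_{ij}=0$, this point lies in the state space.

The vector field points strictly into $\Omega$ along its boundary. Variation of constants and Grönwall's inequality give $\|z(t)-z^*\|_\infty\le e^{-t/2}\|z(0)-z^*\|_\infty$ for $z(0)\in\Omega$. By (8), the eigenvalues of the Jacobian have real part at most $-1/2$, and for $j\ge2$,
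$$z^*_{i1}-z^*_{ij}\ge2uf_i(T_j)-W-\tfrac12\ge g.\qquad\blacksquare$$

*Proof of Corollary 1:* **i)** Take $T_j=V$ for all $j\ge2$. The margin is $1/m$. For $u=\frac m4(\log m+\log\log m+C)$,
$$\log(16u)\le\log m+\log\log m+\log(8+8C).$$
If $C$ is large, then (6) and $2u\ge g+W+1$ hold for all $m\ge2$. The fixed point is a consensus because $F$ preserves consensus states.

**ii)** Take $T_1=\emptyset$ and let $T_2,\dots,T_m$ run cyclically through the faction system. Deleting at most $r$ sets leaves complete cycles, so each $\tau_i$ is within $r/m\le\kappa/2$ of its value for the faction system. That value is at least $\kappa$, since $i$ lies outside some faction. So the new list, including its empty set, has margin at least $\kappa/2$. Apply (6). $\blacksquare$

The lower bounds use two lemmas. Give $V$ the probability measure $\pi_i=K_i/\sum_kK_k$, for which $P$ is self-adjoint. For functions on $V$, the symbols $\mathbb E$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to $\pi$. Write $z^j=(z_{ij})_{i\in V}$ and $y^j=(y_{ij})_{i\in V}$.

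**Lemma 1.** At a stable equilibrium:

**a)** $\mathbb E\log(2\cosh z^j)\ge\frac12\log(2u)$ for every $j$.

**b)** If $i$ has a loop, then $\cosh^2z_{ij}\ge u/(2K_i)$ for every $j$.

**c)** $\mathbb E\cosh^2z^j+\mathbb E\cosh^2z^l\ge2u$ whenever $j\ne l$.

*Proof:* Let $\Pi=I-\frac1m\mathbf 1\mathbf 1^T$ and $\Delta=\operatorname{diag}(\operatorname{sech}^2z_{ij})$, so that $DF=u(P\otimes\Pi)\Delta$. An eigenvector of $DF$ with nonzero eigenvalue lies in the state space. Also, $DF$ is similar to $u\Delta^{1/2}(P\otimes\Pi)\Delta^{1/2}$, which is self-adjoint for $\langle v,w\rangle=\sum_{i,j}\pi_iv_{ij}w_{ij}$. Stability therefore implies
$$u\langle v,(P\otimes\Pi)v\rangle\le\sum_{i,j}\pi_iv_{ij}^2\cosh^2z_{ij}\qquad\text{for all }v\in\mathbb R^{nm}.$$
Since $\Pi_{jj}\ge1/2$, the choice $v=e_i\otimes e_j$ gives b). The choice $v=\mathbf 1\otimes(e_j-e_l)$ gives c).

For a), take $v=w\otimes e_j$ with $w_i=\operatorname{sech}z_{ij}$. Both marginals of the measure $\pi_iP_{ik}$ equal $\pi$, so Jensen's inequality gives
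$$\frac2u\ge\sum_{i,k}\pi_iP_{ik}w_iw_k\ge\exp(2\,\mathbb E\log w).$$
This rearranges to a). The last step is the reversible case of an inequality of Friedland and Karlin [10]. $\blacksquare$

**Lemma 2.** If a real random variable $Z$ takes finitely many values and $Y=\tanh Z$, then
$$\operatorname{Cov}(Y,Z)\ge\max\big\{1,\tfrac12\mathbb E\log(2\cosh Z)\big\}\operatorname{Var}Y.$$

*Proof:* The bound with constant 1 holds because $\operatorname{artanh}$ has slope at least 1. For the other, put $y_0=\mathbb EY$ and $z_0=\operatorname{artanh}y_0$, and define
$$h(y)=\int_0^y\operatorname{artanh}s\,ds,\qquad D(a,b)=h(a)-h(b)-h'(b)(a-b).$$
Then $\operatorname{Cov}(Y,Z)=\mathbb ED(Y,y_0)+\mathbb ED(y_0,Y)$.

The power series of $h$ shows that it is a convex function of $y^2$. Thus $h(Y)\ge h(y_0)+\frac{z_0}{2y_0}(Y^2-y_0^2)$, where $z_0/y_0$ means 1 if $y_0=0$. This gives $D(Y,y_0)\ge\frac{z_0}{2y_0}(Y-y_0)^2$, a bound due to Hoeffding [11]. For $t=2|z_0|>0$,
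$$\frac{z_0}{y_0}-|z_0|=\frac t{e^t-1}\ge e^{-t}\ge\log(1+e^{-t}).$$
So $z_0/y_0\ge\log(2\cosh z_0)$, which also holds at $z_0=0$. Therefore
$$\mathbb ED(Y,y_0)\ge\tfrac12\log(2\cosh z_0)\operatorname{Var}Y.$$

Next,
$$D(y_0,Y)=\sum_\pm\frac{1\pm y_0}2\log\frac{1\pm y_0}{1\pm Y}.$$
Each logarithm has nonnegative expectation by Jensen's inequality. Each weight is at least $(1-y_0^2)/4\ge\frac14\operatorname{Var}Y$. Hence
$$\mathbb ED(y_0,Y)\ge\tfrac14\operatorname{Var}Y\;\mathbb E\log\frac{1-y_0^2}{1-Y^2}=\tfrac12\big(\mathbb E\log\cosh Z-\log\cosh z_0\big)\operatorname{Var}Y.$$
Adding the two estimates proves the lemma. $\blacksquare$

*Proof of Theorem 2:* The upper bound in ii) is Corollary 1 i). For i), apply Corollary 1 ii) to a faction system of reach $\delta(G)$, with $u=(g+W+1)/(2\delta(G))$. Its first condition holds for large $m$ because $u\to\infty$. Since $g=\eta\log m+O(1)$, this gives the upper bound in i), and (4) gives the order $\Theta(\log m)$.

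Now suppose every vertex has a loop, and put $K=\max_iK_i$. Let $z$ be a stable fully cooperative equilibrium at attention $u$. By (4), $u\to\infty$ with $m$. Lemma 1 b) gives
$$|z_{ij}|\ge\tfrac12\log\frac u{2K}>0,\qquad1-|y_{ij}|\le\operatorname{sech}^2z_{ij}\le\frac{2K}u.$$
Define $T_j=\{i:z_{ij}<0\}$. By (7) and the equilibrium equation, $|z_{ij}-2u\sigma_{ij}\kappa_{ij}|\le4K+W/2$. With $C_0=\log(2K)+8K+W$, we obtain
$$\kappa_{ij}\ge\frac{\log u-C_0}{4u}.\tag{9}$$
Also, (3) gives
$$z_{i1}-z_{ij}\le u\sum_kP_{ik}(1-y_{kj})\le2uf_i(T_j)+2K.\tag{10}$$

For $t\ge2K$, let $J_t$ be the set of $j$ such that $z_{i1}-z_{ij}\le t$ for some $i$. By (2) and full cooperation,
$$|J_t|\le1+n\Big\lfloor\frac{1-q}q\,e^{t/\eta}\Big\rfloor.\tag{11}$$
Delete the sets indexed by $J_t$. By (9) and (10), if
$$\frac{|J_t|}m<\frac{\log u-C_0}{4u},\tag{12}$$
then the remaining list is a faction system with reach greater than $(t-2K)/(2u)$.

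**i)** By the upper bound, it suffices to consider $u=O(\log m)$. Fix $\varepsilon\in(0,1)$ and take $t=(1-\varepsilon)\eta\log m$. The left side of (12) is $O(m^{-\varepsilon})$, and the right side is at least $1/(4u)$ for large $m$. So (12) holds, and $2u\,\delta(G)>t-2K$. Let $\varepsilon\to0$.

**ii)** Take $t=2K$ and let $B$ be the right side of (11), which does not depend on $m$. There is no faction system, so (12) fails and
$$u\ge\frac m{4B}(\log u-C_0).$$
For large $m$ this gives $u\ge m/(4B)$. Substituting back twice gives
$$u\ge\frac m{4B}\big(\log m+\log\log m-O(1)\big).$$
Under the additional condition on $q$ we have $B=1$. $\blacksquare$

*Proof of Theorem 3:* **i)** Write $z_{ij}=z_j$ and $\phi(s)=s-u\tanh s$. At equilibrium, $\phi(z_j)-b_j$ does not depend on $j$. So for $j\ge2$ we have both $z_j<z_1$ and $\phi(z_j)>\phi(z_1)$, which forces $u>1$.

Define $\zeta>0$ by $\cosh^2\zeta=u$. The function $\phi$ increases on $(-\infty,-\zeta]$ and on $[\zeta,\infty)$, so $z_j<\zeta$ for all $j\ge2$. By Lemma 1 c), at most one $z_j$ lies in $(-\zeta,\zeta)$, a fact familiar from chains of bistable elements [12]. Thus at least $m-2$ of the $z_j$ are at most $-\zeta$, and $\sum_jz_j=0$ gives
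$$z_1>(m-3)\zeta.$$
Choose $j$ with $z_j\le-\zeta$. By (3), $2u>(m-2)\zeta$. Since $e^{2\zeta}=2u-1+2\sqrt{u(u-1)}\ge4u-3$,
$$4u>(m-2)\log(4u-3).\tag{13}$$

It remains to exclude the solutions of (13) near $u=1$. We have $\phi(z_1)<\phi(z_j)\le\phi(-\zeta)$. Also $\phi'\ge1-u$ on $[-\zeta,\zeta]$ and $\phi'\ge0$ on $[\zeta,2\zeta]$. Since $\cosh2\zeta\ge u$, we have $\phi'\ge1-1/u$ on $[2\zeta,\infty)$. Integrating from $-\zeta$ to $z_1$ gives
$$(z_1-2\zeta)(1-1/u)<2\zeta(u-1).$$
Hence $m-5<2u$, that is, $4u-3>2m-13$.

Consider the convex function $\psi(s)=s+3-(m-2)\log s$. We have $\psi(2m-13)\le0$: this is direct for $m=10$, and for $m\ge11$ the logarithm exceeds 2. For $m\ge10$ we also have $m\log m-3\ge2m$, so
$$\psi(m\log m-3)\le2\log m-(m-2)\log2\le0.$$
Thus $\psi\le0$ on $[2m-13,\;m\log m-3]$. By (13), $\psi(4u-3)>0$, and so $4u>m\log m$.

**ii)** By part i), it suffices to treat a stable equilibrium that is not a consensus. Put $w^j=y^j-\bar y$, so that $z^j=uPw^j+b_j\mathbf 1$. Since $\sum_jz^j=0$,
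$$\sum_j\operatorname{Cov}(y^j,z^j)=\sum_j\operatorname{Cov}(w^j,z^j)=u\sum_j\operatorname{Cov}(w^j,Pw^j)\le u\lambda\sum_j\operatorname{Var}w^j.$$
Moreover $\sum_j\operatorname{Var}w^j=\sum_j\operatorname{Var}y^j-m\operatorname{Var}\bar y$, and $\sum_j\operatorname{Var}y^j>0$. Lemma 1 a) and Lemma 2 now give
$$u\lambda\ge\max\{1,\tfrac14\log(2u)\}.$$
So $\lambda>0$ and $u\ge\frac1{4\lambda}\log\frac2\lambda\ge\frac14M\log M$. The asymptotic statement follows from Corollary 1 i).

**iii)** The eigenvalues of $P$ are $1$, $1/K$, and $(2-K)/K$, so ii) gives the lower bound. For the upper bound we let each of most strategies be rejected by a small minority.

Fix $\varepsilon\in(0,1/2)$ and put
$$u=\frac{K\log K}{4(1-2\varepsilon)},\qquad s=\lceil g+W+1\rceil=K^{o(1)},\qquad h=\Big\lfloor\frac{(1-\varepsilon)m}K\Big\rfloor.$$
Identify each side of $G_K$ with $\mathbb Z_{K-1}$. The list consists of $T_1=\emptyset$, then $h$ copies of $V$, then $m-1-h$ *small sets*. The $l$th small set consists of the residues $ls,\dots,ls+s-1$ on both sides.

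For a small set, $f_i=(s+1)/K$ at members and $f_i=s/K$ elsewhere. Agent $i$ lies in $\nu_i\le ms/(K-1)+1$ small sets. Hence, uniformly in $i$,
$$K\tau_i-s=\frac{h(K-s)-s+\nu_i}m=1-\varepsilon+o(1).$$

If $T_j$ is small and $i\in T_j$, then $\kappa_{ij}=(\varepsilon+o(1))/K$, and we take $L_{ij}=\frac\varepsilon3\log K$. For every other pair, $\kappa_{ij}\ge(1-\varepsilon+o(1))/K$, and we take $L_{ij}=\frac12\log(32u)$. For large $K$ the first condition in (5) holds in both cases. So does the second, because
$$u\sum_kP_{ik}e^{-2L_{kj}}\le\frac1{32}+u\,\frac{s+1}K\,K^{-2\varepsilon/3}=\frac1{32}+o(1).$$
Finally, $2uf_i(T_j)\ge2us/K\ge g+W+1$ for $j\ge2$. Apply Theorem 1 and let $\varepsilon\to0$. $\blacksquare$

*Proof of Theorem 4:* With high probability $G$ is connected and every $K_i$ is $(\frac12+o(1))n$.

**i)** We use cliques as factions, starting from the classical second-moment count [13]. Let $t=\lfloor\frac32\log_2n\rfloor$. Let $N$ be the number of $t$-cliques and $\mu$ its mean. Let $Q$ be the number of ordered pairs of intersecting $t$-cliques, including equal pairs.

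Two uniformly random $t$-sets share exactly $s$ vertices with probability at most $(t^2/n)^s$. Since $2^{t/2}\le n^{3/4}$, the mean of $Q$ is at most
$$\mu^2\sum_{s\ge1}\big(t^22^{t/2}/n\big)^s=o(\mu^2).$$
This also bounds the variance of $N$. So with high probability $N=(1+o(1))\mu$ and $Q=o(\mu^2)$. For fixed $r\ge2$ there are then at least $N^r-r^2QN^{r-2}=(1-o(1))\mu^r$ ordered $r$-tuples of disjoint $t$-cliques.

Call such a tuple *good* if every vertex has

- between $0.05t$ and $0.95t$ neighbors in each clique not containing it, and
- between $0.49t$ and $0.51t$ neighbors per clique on average over all $r$ cliques.

Condition on $r$ given disjoint $t$-sets being cliques. The other edges remain independent. By Chernoff's bound, a given vertex violates the first requirement with probability at most $2r\,2^{-0.7t}=o(1/n)$. If $r$ is a large enough constant, Hoeffding's inequality gives probability $o(1/n)$ for the second, since the vertex's own clique changes the average by at most $t/r$. The expected number of tuples that are not good is therefore $o(\mu^r)$. By Markov's inequality, a good tuple exists with high probability.

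Form a list in which copies of $V$ make up the rational fraction $0.95t/n$, and the cliques of a good tuple share the rest equally. For every $i$,
$$(0.965-o(1))t\le K_i\tau_i\le(0.985+o(1))t.$$
Members of a clique have at least $t-1$ neighbors in it, and nonmembers have between $0.05t$ and $0.95t$. Also $f_i(V)=1>\tau_i$. So the list is a faction system for large $n$.

**ii)** By [14], with high probability the second largest adjacency eigenvalue of $\mathbb G(n,1/2)$ is at most $(1+o(1))\sqrt n$. Loops add 1 to it. Since every $K_i\ge n/3$, the Courant–Fischer theorem gives $\lambda\le6/\sqrt n$, and so $M\ge M_n/6$.

If $M_n\ge36$, Theorem 3 gives $u_c\ge\frac1{48}M_n\log M_n$. By (4), $u_c$ is also at least a positive constant times $\log m$ for all $m\ge2$, which covers the case $M_n<36$. Together these prove the claim.

**iii)** Put $\beta=0.17$, and call a partition *friendly* if it is as in the quoted theorem. We first show that, for some constant $\delta>0$, with high probability every vertex in every friendly partition has more than $\delta n$ neighbors in the other part. Loops play no role here, and we ignore them.

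Fix a vertex $v$ and reveal its neighborhood $\Gamma$. We may assume $|\Gamma|\ge(\frac12-\delta)n+1$. If the part $X$ containing $v$ satisfies $|\Gamma\setminus X|\le\delta n$, then $|X\triangle\Gamma|\le3\delta n$. For $\delta<1/6$ there are at most $e^{H(3\delta)n}$ such sets $X$, where $H$ is the binary entropy in natural units.

Fix one of them, and let $\xi_i=1$ on $X$ and $\xi_i=-1$ elsewhere. Friendliness implies
$$\sum_{i<k,\ i,k\ne v}\xi_i\xi_ka_{ik}\ge\tfrac12\beta n^{3/2}-n.$$
The sum is independent of $\Gamma$, has at most $n^2/2$ independent terms, and has nonpositive mean for $n\ge5$. By Hoeffding's inequality, this event has probability at most $e^{-(\beta^2-o(1))n}$. Choose $\delta$ with $H(3\delta)<\beta^2$. A union bound over $X$ and $v$ proves the claim.

By the quoted theorem, $G$ therefore has a faction system of two sets, with reach at least $\delta$ and margin at least $\beta/(2\sqrt n)$. These bounds also hold when loops are added. For $m\ge8\sqrt n/\beta$, Corollary 1 ii) gives $u_c=O(\sqrt n\log n+\log m)$. For smaller $m$, Corollary 1 i) gives $u_c=O(m\log m)=O(M_n\log M_n)$. $\blacksquare$
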